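\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\DeclareMathOperator{\maxdet}{MAXDET}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Composable Core-sets for Determinant Maximization:\\ $k$ Sampled Points Achieve the Factor $k^k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two kinds of composable core-sets are known for choosing $k$ vectors of maximum Gram determinant. Local Search keeps $k$ points, the least possible number, and loses a factor of $O(k)^{2k}$. Spectral spanners lose only $\tilde O(k)^k$, but keep more points. We show that one volume sample from an approximately optimal design combines both advantages. It has at most $k$ points and is computed in polynomial time. For any point sets that are fixed in advance and sampled independently, its expected approximation ratio is at most $((1+\epsilon)k)^k$.

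This is optimal up to $2^{O(k)}$, even among randomized core-sets of polynomial size. Randomness is necessary: deterministic core-sets of size $k$ lose $(k!)^2$. With an exact design, the bound $k^k$ holds for every homogeneous Rayleigh objective, provided that each part contains a $k$-set of positive value. For size-$k$ core-sets that see only the objective values on their own part, $k^k$ is exactly the best expected ratio. For determinants, we also construct one random ordering whose prefix of length $k$ has expected ratio $O(k\log^2 k)^k$ for every $k\ge2$.
\end{abstract}

\section{Introduction}
In determinant maximization, the input is a finite set $P\subset\R^d$ and an integer $k\le d$. The task is to choose $k$ points of $P$ whose Gram matrix has the largest determinant, or equivalently, whose parallelepiped has the largest volume. We write $\maxdet_k(P)$ for the optimum. This is the problem of finding the mode of a determinantal point process of size $k$, a standard model of diverse subsets \cite{KT12}. It can be approximated within $e^k$ in polynomial time \cite{Nik15}, and an exponential loss is necessary unless $\mathrm P=\mathrm{NP}$ \cite{CM13}.

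When the data is split into parts $P_1,\dots,P_m$, one would like to summarize each part without looking at the others. A \emph{composable core-set} \cite{IMMM14} replaces $P_i$ by a small subset $c(P_i)$. Its quality is measured by the ratio
\begin{equation}\label{eq:ratio}
\rho=\frac{\maxdet_k(\bigcup_i P_i)}{\maxdet_k(\bigcup_i c(P_i))}.
\end{equation}
A finite guarantee requires $k$ points per part, already when $m=1$.

\paragraph{The gap between size and approximation.}
Indyk, Mahabadi, Oveis Gharan and Rezaei used spectral spanners to obtain $\rho\le\tilde O(k)^k$ with $\tilde O(k)$ points, and proved a lower bound of $k^{k-o(k)}$ for polynomial size \cite{IMOR20}. In the paper that is our starting point \cite{IMOR19}, they looked for a simpler method. They showed that Local Search, which keeps $k$ points and needs only inner products, gives $\rho\le O(k)^{2k}$. This is roughly the square of the lower bound. Later work extended the method to constraints and to strongly Rayleigh objectives \cite{AV22,MV22}, but did not reduce the exponent $2k$. Can $k$ points achieve the exponent $k$?

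\subsection{Our Contributions}
The answer is yes if the parts may toss coins, and no otherwise. We call a randomized core-set \emph{$\alpha$-composable in expectation} if $\E\rho\le\alpha$ for every fixed collection of parts, where different parts use independent coins. The parts may be chosen adversarially, but not after seeing the coins. Since we bound the expectation of the ratio itself, we get $\rho\le2^k\alpha$ except with probability $2^{-k}$.

\paragraph{The sampling algorithm.}
Our algorithm starts from the Greedy solution and runs a local search on \emph{weights} instead of subsets. It then draws $k$ points with probability proportional to their weighted determinant.

\begin{theorem}\label{thm:main}
For all $k\le d$ and $\epsilon\in(0,1]$, Algorithm~\ref{alg:main} is a core-set of size $k$ for determinant maximization that is $((1+\epsilon)k)^k$-composable in expectation. On $m$ parts it also satisfies $\E\rho\le((1+\epsilon)em)^k$. It uses $|P|\cdot\mathrm{poly}(k,1/\epsilon)$ inner products and arithmetic operations.
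\end{theorem}

\begin{center}
\begin{tabular}{llll}
\toprule
Method & Size & Factor & Guarantee\\
\midrule
Spectral spanners \cite{IMOR20} & $\tilde O(k)$ & $\tilde O(k)^k$ & deterministic\\
Local Search \cite{IMOR19,MV22} & $k$ & $O(k)^{2k}$ & deterministic\\
Theorem~\ref{thm:main} with $\epsilon=1/k$ & $k$ & $e\cdot k^k$ & in expectation\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Rayleigh objectives.}
The analysis rests on negative correlation, so it applies well beyond determinants. Rayleigh functions are defined in Section~\ref{sec:prelim}; they include all homogeneous strongly Rayleigh distributions. For such a function $f$, define $\rho$ as in \eqref{eq:ratio} with $f$ in place of the determinant. Call a core-set \emph{value-based} if its distribution depends only on the labels of the elements of its part and on the values of $f$ on the $k$-subsets of that part. In this model we determine the optimum exactly.

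\begin{theorem}\label{thm:rayleigh}
Consider Rayleigh functions on $k$-sets, and instances in which every part contains a $k$-set of positive value. There is a value-based core-set of size $k$ that is $k^k$-composable in expectation. No value-based core-set of size $k$ has a smaller factor, even for determinants in $\R^k$.
\end{theorem}

This theorem uses exactly optimal weights and makes no claim about running time.

\paragraph{Lower bounds.}
Access to coordinates, or to polynomially many points, can improve our factor by at most $2^{O(k)}$.

\begin{theorem}\label{thm:lower}
Consider determinant maximization in $\R^k$.
\begin{enumerate}
\item[(a)] If a core-set of size $k$ is $\alpha$-composable in expectation, then $\alpha\ge k!$. If it is deterministic, then $\alpha\ge(k!)^2$.
\item[(b)] For each $\beta\ge1$ there is $c_\beta>0$ such that, for all large $k$, every randomized core-set of size at most $k^\beta$ has an instance on which $\rho\ge(c_\beta k)^k$ with probability at least $1-1/k$.
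\end{enumerate}
\end{theorem}

\paragraph{One ordering for all $k$.}
Greedy has an advantage over Local Search: its solutions are nested, so $k$ can be chosen after the summaries have been built. Sampling can keep this property at a small cost.

\begin{theorem}\label{thm:nested}
There is a randomized polynomial-time algorithm that lists $\rank(P)$ points of $P$ in an order with the following property. For every $k$, keeping the first $k$ points (or the whole list, if it is shorter) is $(8k\ln^2(k+1))^k$-composable in expectation for determinant maximization with parameter $k$.
\end{theorem}

\paragraph{Random partitions.}
The experiments in \cite{IMOR19} split the data at random. On such inputs Algorithm~\ref{alg:main} does better without any change, and matches the offline factor $e^k$ up to the constant in the exponent.

\begin{theorem}\label{thm:random}
Suppose that each point of a fixed set of rank at least $k$ is sent independently to a uniformly random one of $m$ parts. Then Algorithm~\ref{alg:main} with $\epsilon=1/k$ satisfies $\E\ln\rho\le7k$.
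\end{theorem}

\paragraph{The exchange argument.}
As in \cite{IMOR19}, we turn an optimal solution into one inside the core-sets by exchanges. That paper exchanges one point at a time, using a bound on directional height that holds for all subspaces at once. We need a guarantee only against the rest of the current solution, say $R$, which is independent of the sample being used. The part does not know $R$. Nevertheless, its sample \emph{contains} a subset with exactly the distribution that it would have drawn, from the same weights, had it known $R$. The expected reciprocal value of this hidden subset is easy to bound.

\subsection{Related Work}
Optimal designs and their optimality condition go back to Kiefer and Wolfowitz \cite{KW60}, and our weight update is of the classical type in \cite{Wyn70,Kha96}. Nikolov \cite{Nik15} rounded designs for offline determinant maximization. Volume sampling, and the cancellation of a determinant against its sampling probability, come from \cite{DRVW06}. Versions weighted by a design appear in \cite{SX18,NST19}. Our contribution is to show that such a sample is composable with the optimal factor.

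For $k=d$, the connection between John ellipsoids and spectral spanners is noted in \cite{IMOR20}. Combining that paper's argument with the volumetric spanners of \cite{BMV23} gives a factor of $O(k)^k$ with $O(k)$ points. By Theorem~\ref{thm:lower}(a), no deterministic construction can do this with $k$ points. Our lower bounds develop the idea in \cite{IMOR20} of hiding an important point among nearly orthogonal ones.

The containment used in our exchange argument is a form of stochastic domination. Its existence follows from the theory of negative dependence \cite{FM92,Lyo03,BBL09,PP14}. We include an algorithmic proof, modeled on the induction of Feder and Mihail, because Theorem~\ref{thm:nested} has to run it. Incremental selection by conditional determinantal sampling has been studied for low-rank approximation \cite{GX26}. The term ``randomized composable core-set'' in \cite{MZ15} refers to a random partition of the data (see also \cite{BENW15}). Among our results, only Theorem~\ref{thm:random} assumes such a partition.

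For Greedy, \cite{IMOR19} proves a factor of $2^{O(k^2)}$, and \cite{GMS23} states a factor of $O(k)^{3k}$.\footnote{The latter is derived from a claim that one swap increases the Greedy volume by a factor of at most $1+\sqrt k$. Kahan's example \cite{Kah66} contradicts that claim. For $c^2+s^2=1$, Greedy may select the first three of $(1,0,0)$, $(-c,s,0)$, $(-c,-cs,s^2)$, $(-c,-cs,-cs^2)$. Swapping the first for the fourth multiplies the volume by $c(1+c)^2$, which exceeds $1+\sqrt3$ at $c=0.9$. We do not use the results of \cite{GMS23}.} The ordering in Theorem~\ref{thm:nested} has a smaller factor than either, in expectation.

\section{Preliminaries}\label{sec:prelim}
All point sets are finite. We write $\langle P\rangle$ for the span of $P$, and $\det(S)$ for the Gram determinant of $S$. Running times count operations on real numbers, including tosses of biased coins.

\paragraph{Core-sets.}
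A randomized core-set of size $s$ assigns to each $P$ a distribution on subsets of $P$ with at most $s$ elements. We consider \eqref{eq:ratio} only when its numerator is positive, and set $\rho=\infty$ if its denominator is zero.

\paragraph{Weights and volume samples.}
For nonnegative weights $w$ on a point set, put $w^S=\prod_{p\in S}w_p$ and
\[
g_k(w)=\sum_{|S|=k}\det(S)\,w^S .
\]
By Cauchy--Binet, $g_k(w)$ is the elementary symmetric polynomial $e_k$ of the eigenvalues of $\sum_pw_p\,pp^\top$. If $g_k(w)>0$, a \emph{volume sample} of size $k$ equals $S$ with probability $\det(S)w^S/g_k(w)$. The \emph{gain} of a vector $p$ is $\eta_k(p;w)=\partial_pg_k(w)/g_k(w)$, where a vector outside the point set is given weight zero. The sample contains $p$ with probability $w_p\eta_k(p;w)$.

Let $\delta_p$ be the unit weight at $p$. Since $g_k$ is multi-affine and homogeneous,
\begin{equation}\label{eq:step}
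g_k\Big(\frac{w+t\delta_p}{1+t}\Big)=g_k(w)\,\frac{1+t\,\eta_k(p;w)}{(1+t)^k}\qquad(t\ge0).
\end{equation}
If $w$ is a probability vector, expanding $(\sum_pw_p)^j$ gives
\begin{equation}\label{eq:sum}
\sum_{|J|=j}w^J\le\frac1{j!}.
\end{equation}
In particular, $g_k(w)\le\maxdet_k(P)/k!$ for every probability vector $w$ on $P$.

The Greedy algorithm repeatedly selects a point farthest from the span of its earlier selections.

\begin{fact}[\cite{CM09}]\label{fact:greedy}
The first $k$ points selected by Greedy have determinant at least $\maxdet_k(P)/(k!)^2$.
\end{fact}

\subsection{Rayleigh Functions}
\begin{definition}
Let $f$ be a nonnegative function on the $k$-subsets of a finite set $\Omega$, and let $G(z)=\sum_Sf(S)z^S$. We call $f$ and $G$ \emph{Rayleigh} if $G\cdot\partial_a\partial_bG\le\partial_aG\cdot\partial_bG$ on $\R_{\ge0}^\Omega$ for all $a\ne b$.
\end{definition}

Strongly Rayleigh functions satisfy the same inequality on all of $\R^\Omega$.

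\begin{fact}[\cite{BBL09}; see also \cite{AOR16}]\label{fact:sr}
On the $k$-subsets of any finite point set, $S\mapsto\det(S)$ is strongly Rayleigh.
\end{fact}

Write $\partial_R=\prod_{a\in R}\partial_a$. We use the following standard consequence of the definition.

\begin{lemma}\label{lem:rayleigh}
If $G$ is Rayleigh and $R\subseteq\Omega$, then $\partial_RG$ is Rayleigh. Moreover, for every $p\in\Omega$,
\begin{equation}\label{eq:rayleigh}
G\cdot\partial_p\partial_RG\le\partial_pG\cdot\partial_RG\qquad\text{on }\R_{\ge0}^\Omega .
\end{equation}
\end{lemma}
\begin{proof}
For distinct $a,b,c$, the difference $\partial_aG\,\partial_bG-G\,\partial_a\partial_bG$ has degree at most two in $z_c$. The coefficient of $z_c^2$ is the same difference for $\partial_cG$, and letting $z_c\to\infty$ shows that it is nonnegative. This proves the first claim.

By continuity, it suffices to prove \eqref{eq:rayleigh} at strictly positive $z$. We may assume that $\partial_p\partial_RG$ is not the zero polynomial. Then $\partial_TG(z)>0$ for all $T\subseteq R$. By the first claim, $\partial_p\partial_TG/\partial_TG$ does not increase when an element of $R$ is added to $T$. Now compare $T=\emptyset$ with $T=R$.
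\end{proof}

\section{Exchanging Points with a Sample}\label{sec:exchange}
This section reduces composability to an upper bound on the gains. We work in either of two settings.
\begin{itemize}
\item \emph{Rayleigh setting.} The function $f$ is Rayleigh on $k$-sets, and $w$ is a probability vector on $P\subseteq\Omega$, extended by zero, with $G(w)>0$. The sample $S$ has probability $f(S)w^S/G(w)$, and $\eta(p)=\partial_pG(w)/G(w)$.
\item \emph{Determinant setting.} Here $f=\det$ on $k$-sets, $r=\min(k,\rank P)$, and $w$ is a probability vector on $P$ with $g_r(w)>0$. The set $S$ is a volume sample of size $r$, and $\eta(p)=\eta_r(p;w)$.
\end{itemize}

\begin{lemma}[Exchange lemma]\label{lem:exchange}
Let $R$ and $A$ be fixed disjoint sets, not necessarily inside $P$, with $|A|=j$, $|R|=k-j$ and $f(R\cup A)>0$. In the determinant setting with $r<k$, assume also that $A\subseteq\langle P\rangle$. Then
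\[
\E\left[\frac{f(R\cup A)}{\max\{f(R\cup J):J\subseteq S\setminus R,\ |J|=j\}}\right]\le\frac1{j!}\prod_{p\in A}\eta(p).
\]
In particular, the denominator is positive with probability one.
\end{lemma}

We first show how the lemma yields core-sets.

\begin{corollary}\label{cor:compose}
Suppose that each part $P_i$ has weights for which $\eta(p)\le\kappa$ for all $p\in P_i$, and that the samples $S_1,\dots,S_m$ are independent. Then the core-sets $c(P_i)=S_i$ satisfy
\[
\E\rho\le\kappa^k\min\{1,m^k/k!\}.
\]
\end{corollary}
\begin{proof}
Split an optimal solution $X_0$ into disjoint sets $A_i\subseteq P_i$, and let $j_i=|A_i|$. For $i=1,\dots,m$, put $R_i=X_{i-1}\setminus A_i$. Choose a $j_i$-subset $J_i$ of $S_i\setminus R_i$ that maximizes $f(R_i\cup J_i)$, and put $X_i=R_i\cup J_i$. The set $R_i$ depends only on $S_1,\dots,S_{i-1}$, so Lemma~\ref{lem:exchange} gives
\[
\E\big[f(X_{i-1})/f(X_i)\ \big|\ S_1,\dots,S_{i-1}\big]\le\kappa^{j_i}/j_i!.
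\]
Since $X_m\subseteq\bigcup_iS_i$, successive conditioning yields $\E\rho\le\kappa^k/\prod_ij_i!$. Finally, $\prod_ij_i!\ge1$, and $k!/\prod_ij_i!\le m^k$ by the multinomial theorem.
\end{proof}

\paragraph{Directional height.}
For a $(k-1)$-dimensional subspace $H$, the directional height of \cite{IMOR19} is $h(P,H)=\max_{p\in P}\dist(p,H)$. Suppose it is positive and that $\eta\le\kappa$ on $P$. Taking $R$ to be a basis of $H$ and $A$ to consist of a farthest point, we get
\[
\E\big[h(P,H)^2/h(S,H)^2\big]\le\kappa .
\]
We will obtain $\kappa$ arbitrarily close to $k$. The corresponding bound for an exact local optimum is $k^2$ \cite{MV22}, although that bound holds for all $H$ simultaneously.

\subsection{A Coupling}
A \emph{pinning} $\sigma=(I,O)$ is the event that a set contains $I$ and avoids $O$. Elements of $I\cup O$ are called pinned.

\begin{lemma}\label{lem:couple}
Let $\mu,\nu$ be distributions on subsets of a finite set $\Omega$, with $\mu$ supported on sets of one size. Suppose that for every pinning $\sigma$ of positive probability under both, and every $a\in\Omega$,
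\[
x_a:=\Pr_\mu[a\in J\mid\sigma]\ \le\ y_a:=\Pr_\nu[a\in S\mid\sigma].
\]
Then there is a randomized procedure that extends $J\sim\mu$ to a set $S\supseteq J$ with $S\sim\nu$. It runs in polynomial time given these conditional marginals.
\end{lemma}
\begin{proof}
Start with the empty pinning. At each step let $U=\{a:0<x_a<1\}$. If $U$ is empty, output a sample from $\nu$ conditioned on $\sigma$. In this case $y_a\ge x_a=1$ for every $a\in J$, so the output contains $J$. It can be drawn one element at a time from the conditional marginals of $\nu$.

Otherwise, define a probability vector $\omega$ on $U$. If $y_a=x_a$ for some $a\in U$, let $\omega$ be concentrated on the first such element. If not, let
\[
\omega_a=C\,\frac{x_a(1-x_a)}{y_a-x_a},
\]
where $C$ is a normalizing constant. Put
\[
\theta_a(J)=1+\frac{(y_a-x_a)(\mathbf 1_{a\in J}-x_a)}{x_a(1-x_a)}
=\begin{cases}y_a/x_a,&a\in J,\\(1-y_a)/(1-x_a),&a\notin J.\end{cases}
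\]
Choose $a\in U$ with probability $\omega_a\theta_a(J)$, pin it according to whether it belongs to $J$, and repeat.

These probabilities sum to one. This is clear in the first case of the definition of $\omega$. In the second case their sum is $1+C\sum_{a\in U}(\mathbf 1_{a\in J}-x_a)$. The last sum vanishes, because $\sum_{a\in\Omega}x_a=|J|$ and $\mathbf 1_{a\in J}=x_a$ outside $U$. The new pinning has positive probability under $\mu$ because $a\in U$, and under $\nu$ because $\theta_a(J)>0$.

We prove, by induction on the number of unpinned elements, that an input with law $\mu(\cdot\mid\sigma)$ gives an output with law $\nu(\cdot\mid\sigma)$. The case $U=\emptyset$ is immediate. Otherwise, the probability that the input is $J$ and that $a$ is chosen and pinned in equals
\[
\mu(J\mid\sigma)\,\mathbf 1_{a\in J}\,\omega_a\,\frac{y_a}{x_a}=\omega_ay_a\,\mu(J\mid\sigma,a\text{ in}).
\]
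The corresponding probability for pinning $a$ out is $\omega_a(1-y_a)\mu(J\mid\sigma,a\text{ out})$. By induction, the output has law
\[
\sum_{a\in U}\omega_a\big[y_a\,\nu(\cdot\mid\sigma,a\text{ in})+(1-y_a)\,\nu(\cdot\mid\sigma,a\text{ out})\big]=\nu(\cdot\mid\sigma),
\]
where terms with coefficient zero are omitted.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:exchange}}
Consider the Rayleigh setting first, and let
\[
Z=\partial_RG(w)=\sum_{|J|=j,\ J\cap R=\emptyset}f(R\cup J)\,w^J .
\]
Adding the elements of $A$ to $R$ one at a time and applying \eqref{eq:rayleigh} gives
\begin{equation}\label{eq:top}
f(R\cup A)=\partial_{R\cup A}G(w)\le Z\prod_{p\in A}\eta(p).
\end{equation}
Thus $Z>0$. Define $\mu(J)=f(R\cup J)w^J/Z$ on the $j$-sets disjoint from $R$, and let $\nu$ be the law of $S$.

We check the hypothesis of Lemma~\ref{lem:couple}. Let $(I,O)$ have positive probability under both laws. Put $F=\partial_IG$, and obtain $w'$ from $w$ by setting the coordinates in $O$ to zero. For a pinned element the two marginals are equal. For an unpinned element $a$, inequality \eqref{eq:rayleigh} for $F$ gives
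\[
x_a=w_a\frac{\partial_a\partial_RF(w')}{\partial_RF(w')}\le w_a\frac{\partial_aF(w')}{F(w')}=y_a .
\]
We may therefore couple $J\sim\mu$ and $S\sim\nu$ so that $J\subseteq S$. The maximum in the statement is at least $f(R\cup J)$, and by \eqref{eq:sum},
\[
\E\frac1{f(R\cup J)}=\frac1Z\sum_{J:\,\mu(J)>0}w^J\le\frac1{Z\,j!}.
\]
Multiplying by \eqref{eq:top} proves the lemma in this setting.

In the determinant setting, take $\Omega=P\cup R\cup A$. If $r=k$, Fact~\ref{fact:sr} finishes the proof. Suppose $r<k$, and let $W=\langle P\rangle$. Since $R\cup A$ is independent and $A\subseteq W$, the image of $R$ modulo $W$ has rank at least $k-r$. Choose $T\subseteq R$ of size $k-r$ that is independent modulo $W$. By Lemma~\ref{lem:rayleigh}, $f'(X)=\det(T\cup X)$ is Rayleigh on the $r$-subsets of $\Omega\setminus T$.

For $X\subseteq W$ we have $f'(X)=c\det(X)$, where $c>0$ is the Gram determinant of the projection of $T$ onto $W^\perp$. Hence $f'$ and $w$ give the same law of $S$ and the same gains on $A$. Apply the Rayleigh case to $f'$, $R\setminus T$ and $A$. \qed

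\section{The Sampling Algorithm}\label{sec:alg}
It remains to find weights with small gains. Algorithm~\ref{alg:main} moves weight to any point whose gain is too large. Ties are broken by a fixed rule, so the final weights are a function of $P$.

\begin{algorithm}[ht]
\caption{Sampling Algorithm}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} A point set $P$, an integer $k$, and $\epsilon\in(0,1]$.
\STATE \textbf{Output:} At most $k$ points of $P$.
\STATE Run Greedy for $r=\min(k,\rank P)$ steps. If $r=0$, return $\emptyset$.
\STATE Let $w$ be uniform on the selected points, and let $t=\epsilon/((1+\epsilon)r)$.
\WHILE{some $p\in P$ has $\eta_r(p;w)>(1+\epsilon)r$}
\STATE Replace $w$ by $(w+t\delta_p)/(1+t)$.
\ENDWHILE
\STATE \textbf{Return} a volume sample of size $r$ with weights $w$.
\end{algorithmic}
\end{algorithm}

At termination all gains on $P$ are at most $\kappa=(1+\epsilon)k$. Corollary~\ref{cor:compose} and $k!\ge(k/e)^k$ give both approximation bounds of Theorem~\ref{thm:main}.

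\paragraph{Running time.}
By \eqref{eq:step}, each update increases $\ln g_r(w)$ by at least
\[
\ln(1+\epsilon)-\frac{\epsilon}{1+\epsilon}=\int_0^\epsilon\frac{x\,dx}{(1+x)^2}\ge\frac{\epsilon^2}8 .
\]
By Fact~\ref{fact:greedy}, the initial value of $g_r$ is at least $r^{-r}\maxdet_r(P)/(r!)^2$. Its value never exceeds $\maxdet_r(P)/r!$. So there are at most $16\epsilon^{-2}r\ln r$ updates, and $w$ is supported on at most $N=k+16\epsilon^{-2}k\ln k$ points.

Each value of $g_r$ is, up to sign, a coefficient of the characteristic polynomial of a weighted Gram matrix of order at most $N+1$. Gains follow from \eqref{eq:step}. To draw the sample, decide the elements of the support one at a time. Excluding a point deletes it, and including it projects the other points orthogonally to it and lowers the sample size by one. Altogether we use $O(|P|N)$ inner products and $|P|\cdot\mathrm{poly}(k,1/\epsilon)$ operations. This completes the proof of Theorem~\ref{thm:main}.

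\paragraph{Exact weights.}
For the upper bound in Theorem~\ref{thm:rayleigh}, let each part choose a probability vector $w$ on its elements that maximizes $G(w)$. The maximum is positive by assumption. Identity \eqref{eq:step} also holds for $G$, and differentiating at $t=0$ shows that $\eta(p)\le k$ for every $p$ in the part. The resulting sample is value-based, and Corollary~\ref{cor:compose} gives $\E\rho\le k^k$. Maximizing $g_r$ gives the same bound for determinants, with no assumption on the ranks of the parts.

\paragraph{Partition constraints.}
Suppose that the points belong to $\ell$ disjoint groups, and that a solution must take a prescribed number from each, with total $k\le d$. Run Algorithm~\ref{alg:main} independently on each group within each part. The exchanges in Corollary~\ref{cor:compose} then preserve all group counts. Starting them from the constrained optimum gives size $\ell k$ and expected ratio at most $((1+\epsilon)k)^k$. The deterministic factor at this size in \cite{MV22} is $k^{2k}$.

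\section{One Ordering for All $k$}\label{sec:nested}
To prove Theorem~\ref{thm:nested}, we find one weight vector with small gains at every size, and then draw its volume samples in a nested way. Let $K=\rank P\ge1$ and $b_k=1/(4k\ln^2(k+1))$. This sequence decreases, and
\[
4\sum_{k\ge1}b_k\le\frac1{\ln^22}+\frac1{2\ln^23}+\int_2^\infty\frac{dx}{x\ln^2x}<4 .
\]

\begin{lemma}\label{lem:mono}
For any weighted family of vectors with $g_{k+1}(w)>0$ and any vector $p$, we have $\eta_k(p;w)\le\eta_{k+1}(p;w)$.
\end{lemma}

\begin{lemma}\label{lem:universal}
In polynomial time one can find a probability vector $w$ on $P$ with $g_K(w)>0$ such that $\eta_k(p;w)\le2/b_k$ for all $p\in P$ and $1\le k\le K$.
\end{lemma}

Take these weights, and let $\nu_k$ be the law of the volume sample of size $k$. Condition $\nu_k$ and $\nu_{k+1}$ on a pinning $(I,O)$ of positive probability under both. On the unpinned elements we obtain volume samples of sizes $k-|I|$ and $k+1-|I|$ from the same weighted family, projected onto $\langle I\rangle^\perp$. Their marginals are ordered by Lemma~\ref{lem:mono} and can be computed as in Section~\ref{sec:alg}.

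Starting from $S_0=\emptyset$, Lemma~\ref{lem:couple} therefore produces $S_1\subset\dots\subset S_K$ with $S_k\sim\nu_k$ in polynomial time. List the points in the order in which they are added. For parameter $k$, the prefix is a volume sample of size $r=\min(k,K)$, with gains at most $2/b_r\le2/b_k$. Corollary~\ref{cor:compose} with $\kappa=2/b_k$ proves Theorem~\ref{thm:nested}. It remains to prove the two lemmas.

\begin{proof}[Proof of Lemma~\ref{lem:mono}]
The case $k=0$ holds because $\eta_0=0$. Let $\sum_qw_q\,qq^\top$ have eigenvalues $\lambda=(\lambda_i)$ and orthonormal eigenvectors $u_i$. Write $\lambda^{(i)}$ for $\lambda$ with its $i$th entry removed. Differentiating in the direction $pp^\top$ gives
\[
\eta_k(p;w)=\sum_i\langle p,u_i\rangle^2\,\frac{e_{k-1}(\lambda^{(i)})}{e_k(\lambda)} .
\]
Substitute $e_j(\lambda)=e_j(\lambda^{(i)})+\lambda_ie_{j-1}(\lambda^{(i)})$ for $j=k,k+1$, and compare the sums term by term. Each required inequality reduces to $e_{k-1}(\lambda^{(i)})e_{k+1}(\lambda^{(i)})\le e_k(\lambda^{(i)})^2$, which follows from Newton's inequalities.
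\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:universal}]
Let $a_j=b_j-b_{j+1}$ for $j<K$, and $a_K=b_K$. Then $\sum_{j=k}^Ka_j=b_k$ and $\sum_jja_j=\sum_{j\le K}b_j\le1$. Consider
\[
\Phi(w)=\sum_{j=1}^Ka_j\ln g_j(w).
\]
Start with uniform weights on the first $K$ Greedy points. By Fact~\ref{fact:greedy} and \eqref{eq:sum}, each $g_j$ is within a factor $K^jj!\le K^{2j}$ of its maximum. So $\Phi$ can increase by at most $2\ln K$.

Whenever $\eta_k(p;w)>2/b_k$, make the update in \eqref{eq:step} with $t=b_k/2$. Lemma~\ref{lem:mono} gives $1+t\eta_j(p;w)\ge2$ for all $j\ge k$. Hence $\Phi$ increases by at least $b_k\ln2-t\ge b_K/6$. The process ends after at most $12(\ln K)/b_K$ updates.
\end{proof}

\section{Random Partitions}\label{sec:random}
We now prove Theorem~\ref{thm:random}. The idea is that an optimal point is either likely to be kept, or can be replaced using one of the first few parts. Replacing many points from one sample is cheap, because of the factor $1/j!$ in Lemma~\ref{lem:exchange}.

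For a point set $Q$, let $r(Q)=\min(k,\rank Q)$, and let $w_Q$ be the weights computed with $\epsilon=1/k$. For $p\ne0$, write $Q+p=Q\cup\{p\}$ and put
\[
\lambda_p(Q)=\begin{cases}\eta_{r(Q)}(p;w_Q)/k,&r(Q+p)=r(Q),\\\infty,&\text{otherwise.}\end{cases}
\]

\begin{lemma}\label{lem:miss}
For $p\notin Q$, the sample from $Q+p$ omits $p$ with probability at most $e^3/(1+\lambda_p(Q))$.
\end{lemma}
\begin{proof}
If $r(Q+p)>r(Q)$, every sample contains $p$. Otherwise let $r$ be their common value, and let $\Gamma(Q)$ be the maximum of $g_r$ over probability vectors on $Q$. The function $g_r^{1/r}$ is concave on nonnegative weights \cite{ML57}, and hence so is $\ln g_r$. The stopping rule and Euler's identity $\sum_qw_q\eta_r(q;w)=r$ give $\ln\Gamma(Q)-\ln g_r(w_Q)\le\epsilon r\le1$. The same holds for $Q+p$.

The probability of omitting $p$ is therefore at most $\Gamma(Q)/g_r(w_{Q+p})\le e\,\Gamma(Q)/\Gamma(Q+p)$. Using \eqref{eq:step} with $t=1/k$,
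\[
\Gamma(Q+p)\ge g_r(w_Q)\,(1+\lambda_p(Q))/e\ge\Gamma(Q)\,(1+\lambda_p(Q))/e^2. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Fix an optimal solution $X^*$ before the partition is drawn. For $p\in X^*$, let $i(p)$ be the index of its part. Put $\Lambda_{p,t}=\lambda_p(P_t\setminus\{p\})$ and
\[
t(p)=\min\{t:\Lambda_{p,t}\le\Lambda_{p,i(p)}\}\le i(p).
\]
The sequence $(\Lambda_{p,t})_t$ is exchangeable and independent of $i(p)$. If $t(p)>s$, then $i(p)>s$ and $\Lambda_{p,i(p)}$ is strictly smaller than the first $s$ terms. Thus $\Pr[t(p)>s]\le1/(s+1)$, and
\begin{equation}\label{eq:index}
\E\ln\big(t(p)(t(p)+1)\big)\le\ln2+\sum_{s\ge1}\frac{\ln(1+2/s)}{s+1}\le\ln2+2<3 .
\end{equation}

Condition on the partition. Starting from $X^*$, process the parts in the order $i=m,\dots,1$. At step $i$, replace
\[
A_i=\{p\in X^*:\ t(p)=i,\text{ and either }i(p)=i\text{ or }p\notin S_{i(p)}\}
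\]
by the best subset of $S_i$ of the same size $j_i$, as in Corollary~\ref{cor:compose}. Both $A_i$ and the current solution depend only on $S_{i+1},\dots,S_m$. A point of $X^*$ that is never replaced belongs to the sample of its own part, so the final solution lies in $\bigcup_iS_i$.

Let $p\in A_i$. If $i(p)=i$, then $\lambda_p(P_i)\le2$ by the stopping rule. Otherwise $\lambda_p(P_i)\le\Lambda_{p,i(p)}$, which is finite by Lemma~\ref{lem:miss}, since $p$ was omitted. In particular, $p\in\langle P_i\rangle$ if $r(P_i)<k$. Lemma~\ref{lem:exchange} and Jensen's inequality now give
\[
\E\ln\rho\le\E\sum_i\ln\frac{k^{j_i}}{j_i!}+\E\sum_i\sum_{p\in A_i}\ln\lambda_p(P_i).
\]
Apply $x^j/j!\le e^x$ with $x=k/(i(i+1))$. The first sum is then at most $k+\sum_{p\in X^*}\ln(t(p)(t(p)+1))$, whose expectation is at most $4k$ by \eqref{eq:index}.

In the second sum, a point with $t(p)=i(p)$ contributes at most $\ln2$. For any other point, write $\lambda=\Lambda_{p,i(p)}$. By Lemma~\ref{lem:miss}, its expected contribution given the partition is at most
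\[
\min\{1,e^3/(1+\lambda)\}\cdot\max\{0,\ln\lambda\}\le3,
\]
and it is zero if $\lambda=\infty$. The total is at most $7k$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
\subsection{Proof of Theorem~\ref{thm:lower}}
Both statements use one construction. We place the parts in nested subspaces at widely separated scales, so that a good solution needs one point from each part.

Fix numbers $\gamma_t\in(0,1]$ and $M\ge\max\{2,\prod_t\gamma_t^{-1}\}$. Let $W_k=\R^k$. For $t=k,k-1,\dots,1$, do the following.
\begin{enumerate}
\item Choose a set $X_t$ of unit vectors in the $t$-dimensional space $W_t$, with $|\langle x,y\rangle|\le\gamma_t$ for distinct $x,y\in X_t$.
\item Let $P_t=M^{k-t}X_t\cup\{M^{-1}p_{t+1},\dots,M^{-1}p_k\}$. We call the points of the second set \emph{padding}.
\item Choose $p_t\in X_t$ that maximizes the probability that $c(P_t)$ omits $M^{k-t}p_t$. Put $W_{t-1}=W_t\cap p_t^\perp$.
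\end{enumerate}
The instance depends on the distributions of the core-sets, but not on their coins. The vectors $p_1,\dots,p_t$ form an orthonormal basis of $W_t$.

\begin{lemma}\label{lem:tower}
Let $D$ be the set of indices $t$ for which $c(P_t)$ omits $M^{k-t}p_t$. Then $\rho\ge\prod_{t\in D}\gamma_t^{-2}$.
\end{lemma}
\begin{proof}
The points $M^{k-t}p_t$ have determinant $\Delta=\prod_tM^{2(k-t)}$. Give level $t$ to the points of $M^{k-t}X_t$, and level $k+1$ to all padding. A point of level $t$ has norm $M^{k-t}$.

Consider $k$ independent points from the core-sets, with levels $t_1\le\dots\le t_k$. For $t\le k$, the points of level at most $t$ lie in $W_t$. Hence $t_i\ge i$ for every $i$. If some inequality is strict, Hadamard's inequality bounds the determinant by $\Delta/M^2$. Otherwise the points are $M^{k-t}x_t$ with $x_t\in X_t$. Their matrix in the basis $p_1,\dots,p_k$ is triangular, so their determinant is $\Delta\prod_t\langle x_t,p_t\rangle^2$. In both cases it is at most $\Delta\prod_{t\in D}\gamma_t^2$.
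\end{proof}

For (a), let $X_t$ be the $t+1$ vertices of a regular simplex centered at the origin, with $\gamma_t=1/t$. Then $P_t$ has $k+1$ points and rank $k$. If $c$ omits a padding point with positive probability, it has infinite expected ratio on the single part $P_t$. So we may assume that it always omits a simplex vertex, which gives $\Pr[t\in D]\ge1/(t+1)$. By independence and Lemma~\ref{lem:tower},
\[
\E\rho\ge\prod_{t=1}^k\Big(1+\frac{t^2-1}{t+1}\Big)=k!.
\]
If $c$ is deterministic, then $D=\{1,\dots,k\}$ and $\rho\ge(k!)^2$.

For (b), let $b=\lceil5(\beta+2)\rceil$. If $t<\sqrt k$, let $X_t$ be a single unit vector and $\gamma_t=1$. If $t\ge\sqrt k$, choose a prime $q\in[\sqrt t/2,\sqrt t]$. As in \cite{DeV07}, take the normalized indicator vectors of the graphs of all polynomials of degree at most $b$ over $\mathbb F_q$, and embed $\R^{q^2}$ isometrically in $W_t$. Distinct graphs share at most $b$ points, so we may take $\gamma_t=2b/\sqrt t$.

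For large $k$ we have $\gamma_t\le1$, $q>b$ and $q\ge k^{1/5}$. Hence $|X_t|=q^{b+1}\ge k^{\beta+2}$, and $\Pr[t\notin D]\le k^{-2}$. With probability at least $1-1/k$, every $t\ge\sqrt k$ belongs to $D$. In that event,
\[
\rho\ge\prod_{\sqrt k\le t\le k}\frac t{4b^2}\ge\frac{k!}{k^{\sqrt k}(4b^2)^k}\ge(c_\beta k)^k
\]
for a suitable $c_\beta>0$. \qed

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:rayleigh}}
The case $k=1$ is trivial. For $k\ge2$, take $k$ disjoint parts with $k+1$ labels each, and declare that every $k$-subset of a part has value one. This determines the distributions of the value-based core-sets. In part $i$, some label $p_i$ is omitted with probability at least $1/(k+1)$.

We now realize these values by vectors in $\R^k$. Assign $kMe_i$ to $p_i$. Assign $-Me_i+M^{-1/(k-1)}u$ to the other $k$ labels of part $i$, where $u$ ranges over the vertices of a fixed regular simplex centered at the origin in $e_i^\perp$. The $k+1$ vectors of the part sum to zero, so all their $k$-subsets have the same determinant. This determinant is positive and independent of $M$. We scale the simplex to make it one.

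After division by $M$, the vectors of part $i$ tend to $ke_i$ for $p_i$, and to $-e_i$ for the other labels, as $M\to\infty$. Hence, for each outcome in which $s$ of the labels $p_i$ are omitted, $\liminf_M\rho\ge k^{2s}$. There are finitely many outcomes, and their probabilities do not depend on $M$. Therefore
\[
\liminf_{M\to\infty}\E\rho\ge\Big(1+\frac{k^2-1}{k+1}\Big)^k=k^k,
\]
which completes the proof. \qed

\section{Conclusion}
The exponent $2k$ of Local Search is unavoidable for deterministic core-sets of size $k$. One sample from a good design reduces it to $k$, for determinants and for Rayleigh objectives, when the inputs do not depend on the coins. For value-based core-sets of size $k$, the optimal expected ratio is exactly $k^k$.

Two quantitative questions remain. When coordinates are available, the optimal expected ratio at size $k$ lies between $k!$ and $k^k$. We also do not know whether the logarithmic factor in Theorem~\ref{thm:nested} is needed. We have not evaluated the algorithm experimentally.

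\end{document}
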